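# Query Complexity of the Dual Gap Problems in the Modified Combined Relaxation Method: Matching Bounds in Each Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified combined relaxation method of Zeng and Yao involves two nonconcave maximization problems. One is an auxiliary problem built from a strongly monotone Lipschitz mapping. The other is the maximization of the bifunction in its first argument, which the line search treats approximately. Both evaluate a dual gap function. We determine, up to a factor $C^n$ with $C$ absolute, the worst-case number of black-box queries needed to solve them within a ratio $\rho$ on closed convex subsets of $R^n$, $n\ge2$. Let $\kappa$ be the condition number and let $1<\rho<\kappa$. For mappings with $\kappa\ge100$, this number is $(\kappa/\rho)^{(n-1)/2}(1-1/\rho)^{-n}$. For strongly monotone bifunctions with $\kappa\ge2$ that are convex in the second argument and have a Lipschitz gradient in the first, it is $[1+\kappa(\kappa-\rho)/(\rho-1)]^{n/2}$. The upper bounds are deterministic, and the lower bounds hold for randomized methods. The first lower bound persists when each query solves an auxiliary variational inequality exactly.

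**Key Words.** Monotone equilibrium problems, combined relaxation methods, auxiliary variational inequalities, dual gap functions, query complexity.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex set in a real Hilbert space. Let $f$ be a differentiable monotone bifunction with $f(x,x)=0$ and $f(x,\cdot)$ convex. The equilibrium problem (EP) asks for $x^*\in\Omega$ such that $f(x^*,w)\ge0$ for all $w\in\Omega$. Its solutions are the zeros in $\Omega$ of the dual gap function

$$G(y)=\sup_{x\in\Omega}f(x,y).\tag{1}$$

For $f(x,w)=\langle F(x),w-x\rangle$, the EP is a variational inequality (VI) and (1) is its Minty gap.

Konnov (Ref. 1) proposed a combined relaxation method for the EP that does not require $f(\cdot,y)$ to be concave. Zeng and Yao (Ref. 2) extended it to Hilbert spaces and replaced its symmetric matrices by arbitrary strongly monotone Lipschitz mappings $A$. Write $f'_x,f'_w$ for the partial gradients. At the current point $y$, with $g=f'_w(y,y)$, their method proceeds as follows.

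**Auxiliary Procedure (Ref. 2).**

Step a. Put $F(x)=g+\frac12(Ax-Ay)$ and find $z\in\Omega$ with
$$\langle F(z),x-z\rangle\ge0,\quad\forall x\in\Omega.\tag{2}$$

Step b. Backtrack along $[y,z]$ to a point $x$ with $f(x,y)\ge\alpha\langle g,y-x\rangle$.

The point $x$ then defines a cut of depth $f(x,y)$, so Step b is an approximate maximization in (1). Lemma 3.1(ii) of Ref. 2 asserts that Step a also solves a maximization problem, namely

$$\max_{x\in\Omega}\ \langle F(x),y-x\rangle.\tag{3}$$

This assertion is incorrect. If $\Omega$ is the whole space, then $z$ has value $0$ in (3), whereas the maximum is positive unless $g=0$. For symmetric matrices it suffices to delete the factor $1/2$ in Step a, and the convergence proof in Ref. 2 does not use the assertion. Two questions remain. How many problems like (2) does it take to solve (3) approximately for a nonlinear $A$? How much does it cost to find a deeper cut than Step b does?

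The value of (3) is the usual accuracy measure for monotone VIs (Ref. 3). It is a value of the Fitzpatrick function of $F$ plus the normal cone mapping (Refs. 4–5). Accuracy certificates bound it from above at points generated by suitable methods (Ref. 6). Carlier (Ref. 7) bounded it from below by one resolvent evaluation; see also Ref. 8. Gardiner and Lucet (Ref. 9) computed Fitzpatrick functions of finite graphs on the real line. The closest hardness results that we know are those of Anagnostides, Farina, Sandholm, and Zhang (Ref. 10). They showed that verifying a Minty solution is coNP-complete and that finding one can take exponentially many queries, but their instances are nonmonotone. Under strong monotonicity, (2) is easy: $O(\kappa\ln(1/\varepsilon))$ evaluations suffice for a condition number $\kappa$ and a relative accuracy $\varepsilon$ (Ref. 11). We know of no published matching bounds for (1) or (3) under monotonicity.

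In this paper, we answer both questions in $R^n$, $n\ge2$, for approximation ratios $1<\rho<\kappa$, up to factors $C^n$. For strongly monotone Lipschitz mappings with $\kappa\ge100$, the query complexity of (3) is

$$\Phi(\kappa,\rho)=(\kappa/\rho)^{(n-1)/2}(1-1/\rho)^{-n},$$

whether a query evaluates $F$ or solves a VI exactly (Theorem 3.1). The same function governs the certification of a small gap for merely monotone Lipschitz mappings on bounded sets, in the parameter range of Theorem 3.2. For strongly monotone bifunctions with a Lipschitz gradient in the first argument and $\kappa\ge2$, the complexity of (1) is

$$\Psi(\kappa,\rho)=\big[1+\kappa(\kappa-\rho)/(\rho-1)\big]^{n/2}$$

(Theorem 4.1). Thus, in a fixed dimension, a factor-two estimate costs on the order of $\kappa^{(n-1)/2}$ queries for mappings and $\kappa^n$ for bifunctions. For these bifunctions, Steps a–b with suitable parameters attain the ratio $\kappa$, while the ratio $\kappa-288$, if greater than one, already takes $2^n/3$ queries.

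Lower bounds by hidden peaks and upper bounds by grids are classical in global optimization (Ref. 12). Our task is to find out how many peaks are compatible with monotonicity, and to search for them at the matching cost.

## 2. Preliminary Considerations

Throughout, $n\ge2$, $\Omega\subseteq R^n$ is closed and convex, and $y=0\in\Omega$ after a translation. We write $\pi_\Omega$ for the projection onto $\Omega$ and $B(x,R)$ for a closed ball. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** Let $0<\mu<L$ and $\kappa=L/\mu$.

(i) $\mathcal M(\mu,L)$ consists of the $L$-Lipschitz mappings $F:\Omega\to R^n$ with $\langle F(x)-F(w),x-w\rangle\ge\mu\|x-w\|^2$. We put $V(x)=-\langle F(x),x\rangle$ and $g=F(0)$.

(ii) $\mathcal B(\mu,L)$ consists of the differentiable bifunctions $f$ on an open convex neighborhood of $\Omega$ such that $f(x,x)=0$, $f(x,\cdot)$ is convex, $f'_x(\cdot,w)$ is $2L$-Lipschitz, and $f(x,w)+f(w,x)\le-\mu\|x-w\|^2$. We put $V(x)=f(x,0)$ and $g=f'_w(0,0)$.

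In both cases, $G=\max_\Omega V$.

**Definition 2.2.** A *query* returns $F(x)$, or returns $f(x,w)$ and both partial gradients, at chosen points of $\Omega$. The data $\Omega,\mu,L$ are known, and all other computation is free. A method *attains the ratio* $\rho$ if, on every instance, it returns $\Gamma$ with $\Gamma\le G\le\rho\Gamma$. A randomized method must do so with probability at least $2/3$.

A *VI query* specifies a nonempty closed convex set $S\subseteq\Omega$ and a continuous monotone mapping $T:S\to R^n$. It returns the unique solution $x$ of the VI for $F+T$ on $S$, together with $F(x)$.

VI queries include (2), resolvents, and ordinary queries (take $S$ to be a point). Our methods also return a point $x$ with $V(x)\ge\Gamma$. Conversely, a point with $V(x)\ge G/\rho$ gives an estimate after one more query. Multiplying $F$ or $f$ by a constant, we may fix $L$ as convenient.

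**Proposition 2.1.** In both classes,
$$-\langle g,x\rangle-L\|x\|^2\le V(x)\le-\langle g,x\rangle-\mu\|x\|^2,\quad\forall x\in\Omega.\tag{4}$$
Let $\Gamma_0$ be the maximum over $\Omega$ of the left side, attained at $x_0=\pi_\Omega(-g/(2L))$. Then the right side is at most $\kappa\Gamma_0$ on $\Omega$. Hence $\Gamma_0\le V(x_0)\le G\le\kappa\Gamma_0$.

**Proof.** For mappings, (4) is immediate, and its left half needs only the Lipschitz condition. For bifunctions, $f(x,0)\le-f(0,x)-\mu\|x\|^2$ and $f(0,x)\ge\langle g,x\rangle$ give the right half. The skew-symmetry $f'_x(0,0)=-g$ (Ref. 2, Proposition 2.1) and the Lipschitz condition give the left half. Finally, $x/\kappa\in\Omega$, and the right side at $x$ equals $\kappa$ times the left side at $x/\kappa$. □

**Remark 2.1.** For $f\in\mathcal B(\mu,L)$ and $A=4LI$, Step a yields $z=x_0$. Then $-\langle g,z\rangle\ge2L\|z\|^2$, so $f(z,0)\ge-\langle g,z\rangle/2$. If $\alpha\le1/2$ and the line search starts at $z$, it accepts $z$. The auxiliary procedure therefore attains the ratio $\kappa$ in (1).

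A set is *$\delta$-separated* if its distinct points are more than $\delta$ apart. We use three standard facts about a maximal $\delta$-separated subset $U$ of a compact set $X$.

- (N1) Every point of $X$ is within $\delta$ of $U$.
- (N2) If $X$ lies in a $d$-dimensional ball of radius $R$, then $|U|\le(1+2R/\delta)^d$. If $X$ is that ball, then also $|U|\ge(R/\delta)^d$.
- (N3) If $X$ is connected, then $U$ can be ordered so that each point after the first is within $2\delta$ of an earlier one.

**Lemma 2.1.** Suppose that instance $0$ has $G\le1$ and that instances $1,\dots,M$ have $G>\rho$. Suppose that each query is answered as on instance $0$ by all but at most one of them. Then a randomized method that distinguishes $G\le1$ from $G>\rho$, in particular one that attains the ratio $\rho$, needs at least $M/3$ queries.

**Proof.** Suppose that the method makes at most $N$ queries. For fixed random choices, its run on instance $0$ coincides with its run on all but at most $N$ other instances. Hence, for some $i\ge1$, the runs on instances $0$ and $i$ differ with probability at most $N/M$. The answer "$G\le1$" has probability at least $2/3$ on the former and at most $1/3$ on the latter. So $N/M\ge1/3$. □

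## 3. Auxiliary Optimization Problem and Its Complexity

We begin with the hard instances.

**Proposition 3.1.** Let $\kappa\ge100$, $\rho>1$, and $\Omega=R^n$. There exist $F_0,\dots,F_M\in\mathcal M(3/\kappa,3)$ and points $x_1,\dots,x_M$ such that:

(i) $V_0\le1$ on $R^n$;

(ii) $V_i(x_i)>\rho$ and $\|x_i\|^2\le\kappa\rho/3$ for $i\ge1$;

(iii) the sets $\{x:F_i(x)\ne F_0(x)\}$, $i\ge1$, are pairwise disjoint;

(iv) $M\ge212^{-n}\Phi(\kappa,\rho)$ and $M\ge[(\kappa-6)/(24(\rho-1))]^{(n-1)/2}$.

**Proof.** Put $\beta=\sqrt{6/\kappa}<1/4$, and write $x=(\xi,t)\in R^{n-1}\times R$. To a function $\sigma:R^n\to R$, associate
$$F(x)=(\xi,-\sigma(x)),\qquad V(x)=t\sigma(x)-\|\xi\|^2.$$
Call $\sigma$ *admissible* if its increments between any two points satisfy
$$|\Delta\sigma|\le\sqrt8\,\|\Delta x\|,\qquad\|\Delta\xi\|^2-\Delta t\,\Delta\sigma\ge\tfrac12\beta^2\|\Delta x\|^2.\tag{5}$$
In that case, $F\in\mathcal M(3/\kappa,3)$. An attained pointwise maximum of admissible functions is admissible. Indeed, (5) confines $\Delta\sigma$ to an interval, and the increment of the maximum lies between the increments of the members active at the two points.

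*The Base Instance.* For $\omega=(a,b)$ in $W=\{\omega:\|\omega\|\le1,\ b\ge\beta\}$, define
$$\ell_\omega(x)=2\langle a,\xi\rangle-\|\omega\|^2t,\qquad\|x\|_\omega^2=\|\xi-ta\|^2+b^2t^2.$$
The matrix with rows $(1,-\|a\|)$ and $(-\|a\|,\|\omega\|^2)$ has determinant $b^2$ and trace at most $2$. Hence
$$\tfrac12b^2\|x\|^2\le\|x\|_\omega^2\le2\|x\|^2.\tag{6}$$
Also, $\|\nabla\ell_\omega\|\le\sqrt5$ and $\|\Delta\xi\|^2-\Delta t\,\Delta\ell_\omega=\|\Delta x\|_\omega^2$. So $\ell_\omega$ plus any constant is admissible. For every $r$, expansion gives
$$t\,(\ell_\omega(x)+2rb)-\|\xi\|^2=r^2-\|(\xi,r)-t\omega\|^2.\tag{7}$$
Let $F_0$ correspond to $\sigma_0=\max_{\omega\in W}(\ell_\omega+2b)$. Applying (7) with $r=1$ to the active $\omega$ proves (i).

We now construct two families of the form $\sigma_i=\max\{\sigma_0,\psi_i\}$. In each, $r^2>\rho$, the function $\psi_i$ is admissible, and $\psi_i=\ell_{\omega_i}+2rb_i$ at the point $x_i=(ra_i/b_i,\,r/b_i)$, where $\omega_i=(a_i,b_i)\in W$. By (7), $V_i(x_i)\ge r^2>\rho$. For (iii), we must show that the sets $\{\psi_i>\sigma_0\}$ are disjoint.

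*First Family.* Let $\{a_i\}$ be a maximal $2\beta\sqrt{\rho-1}$-separated subset of $B(0,\sqrt{1-\beta^2})\subset R^{n-1}$. By (N2), its size satisfies the second bound in (iv). Put $b_i=\beta$ and $\psi_i=\ell_{\omega_i}+2r\beta$. Choose $r>\sqrt\rho$ so close to $\sqrt\rho$ that
$$\|a_i-a_j\|^2\ge4\beta^2(r^2-1)\quad(i\ne j),\qquad(2-\beta^2)r^2\le2\rho.$$
Then $\|x_i\|^2\le(2-\beta^2)r^2/\beta^2\le\kappa\rho/3$.

For $i\ne j$, define $\hat\omega=(\hat a,\hat b)$ by
$$\hat a=\tfrac12(a_i+a_j),\qquad\hat b=\big(\beta^2+\tfrac14\|a_i-a_j\|^2\big)^{1/2}\ge r\beta.$$
We have $\|\hat\omega\|^2=\frac12(\|\omega_i\|^2+\|\omega_j\|^2)$. Thus $\hat\omega\in W$ and
$$\tfrac12(\psi_i+\psi_j)=\ell_{\hat\omega}+2r\beta\le\ell_{\hat\omega}+2\hat b\le\sigma_0,$$
which proves (iii). If $\rho\ge6/5$, then $(1-1/\rho)^{-n}\le6^n$. Since $(\kappa-6)/(24(\rho-1))\ge\kappa/(26\rho)$, the first bound in (iv) holds as well.

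*Second Family.* Let $\rho<6/5$. Put $r=(1+\rho)/2$, so that $r^2>\rho$ and $r-1<1/10$. Put $\delta=36\beta(\rho-1)$. Let $\{\omega_i\}\subset W$ be the product of maximal $\delta$-separated subsets of $B(0,1/2)\subset R^{n-1}$ and of $[2\beta,3\beta]$. Its size is at least
$$(2\delta)^{-(n-1)}\frac{\beta}{2\delta}=\beta^{1-n}\,(72(\rho-1))^{-n}\ge212^{-n}\Phi(\kappa,\rho).$$
Define
$$\psi_i(x)=\ell_{\omega_i}(x)+2rb_i-\beta\,\|(\xi,r)-t\omega_i\|.$$
The increment of the last term is at most $\beta\|\Delta x\|_{\omega_i}$ in absolute value. So $|\Delta\psi_i|\le(\sqrt5+\sqrt2/4)\|\Delta x\|\le\sqrt8\|\Delta x\|$. Since $2\beta|\Delta t|\le\|\Delta x\|_{\omega_i}$, we also get from (6)
$$\|\Delta\xi\|^2-\Delta t\,\Delta\psi_i\ge\tfrac12\|\Delta x\|_{\omega_i}^2\ge\beta^2\|\Delta x\|^2.$$
Thus $\psi_i$ is admissible. Moreover, $\|x_i\|^2\le5r^2/(16\beta^2)\le\kappa\rho/3$.

Suppose that $\psi_i(x)>\sigma_0(x)$. As $\sigma_0\ge\ell_{\omega_i}+2b_i$, this gives
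$$\|(\xi,r)-t\omega_i\|<2(r-1)b_i/\beta\le6(r-1).$$
The last coordinate shows that $tb_i>1-5(r-1)>1/2$, so $t>1/(6\beta)$. If also $\psi_j(x)>\sigma_0(x)$, then
$$\|\omega_i-\omega_j\|<12(r-1)/t<\delta,$$
and so $i=j$. This proves (iii). When $\rho<6/5$, the larger of the two families satisfies both bounds in (iv). □

We turn to the upper bound. Until the end of Lemma 3.2, $F$ is only assumed to be monotone and Lipschitz with $L=1/2$.

For $u\in R^n$, let $Ju$ be the fixed point of the $\frac12$-contraction $x\mapsto\pi_\Omega(u-F(x))$. This is Minty's parametrization (Ref. 13). The mapping $J$ is the resolvent of $F$ plus the normal cone mapping, so $J$ and $2J-I$ are nonexpansive. Testing the projection inequality at $0$ gives
$$V(Ju)\ge\langle Ju-u,Ju\rangle.\tag{8}$$
For $u=0$, this is the bound behind Carlier's inequality (Ref. 7). Part (i) of the next lemma shows that a high value at any point is visible along a whole segment of parameters $u$.

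**Lemma 3.1.**

(i) Let $x^*\in\Omega$ and $u^*=x^*+F(x^*)$. For all $u\in R^n$ and $t\in(0,1)$,
$$V(Ju)\ge tV(x^*)-\frac{\|u-tu^*\|^2}{4(1-t)}.$$

(ii) For $s\in[0,1]$, we have $\|J(sg)\|^2\le2\Gamma_0$.

(iii) Let $x^0\in\Omega$, $\|x^0-Ju\|\le d$, and $0<\eta\le d$. Perform $m=\lceil\log_2(3d/(2\eta))\rceil$ iterations $x^{k+1}=\pi_\Omega(u-F(x^k))$. Then $\|x^m-Ju\|\le\eta$, and $x^m=Ju'$ for some $u'$ with $\|u'-u\|\le\eta$.

**Proof.** (i) The function $h(u)=\|2Ju-u\|$ is $1$-Lipschitz. By (8), $4V(Ju)\ge h(u)^2-\|u\|^2$. Since $Ju^*=x^*$, we have $4V(x^*)=h(u^*)^2-\|u^*\|^2$. Now
$$h(u^*)^2\le\big(h(u)+\|u^*-u\|\big)^2\le\frac{h(u)^2}{t}+\frac{\|u^*-u\|^2}{1-t},$$
$$\|u^*\|^2=\frac{\|u\|^2}{t}+\frac{\|u^*-u\|^2}{1-t}-\frac{\|u-tu^*\|^2}{t(1-t)}.$$
Subtract, and multiply by $t/4$.

(ii) Let $x=J(sg)$. By (8) and monotonicity,
$$\|x\|^2\le s\langle g,x\rangle+V(x)\le-(1-s)\langle g,x\rangle.$$
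Hence $\|x\|^2\le-\langle g,x\rangle$, and $\Gamma_0\ge-\langle g,x\rangle-\|x\|^2/2\ge\|x\|^2/2$.

(iii) We have $\|x^k-Ju\|\le2^{-k}d$. The point $u'=u+F(x^m)-F(x^{m-1})$ satisfies $x^m=\pi_\Omega(u'-F(x^m))$ and $\|u'-u\|\le\frac32\,2^{-m}d\le\eta$. □

**Algorithm 3.1. Resolvent Search.**

Step 0. Initialization. Take $g$, numbers $1<\rho\le\kappa$, and a positive number $\Gamma\ge\Gamma_0$. Set
$$\varepsilon=1-1/\rho,\quad q=1+\varepsilon/3,\quad t_1=q/\rho,\quad v_0=t_1g,$$
$$\eta=\varepsilon\sqrt\Gamma/3,\quad R=4\sqrt{\kappa\Gamma/\rho}.$$

Step 1. Slices. If $\|v_0\|\le2R$, the slices are $\{0\}$ and the spheres about $0$ with radii $3Rq^{-j}\ge\eta$, $j=0,1,\dots$. Otherwise, they are the $(n-1)$-dimensional discs of radius $2R$, orthogonal to $v_0$, with centers $s_jv_0/\|v_0\|$, where
$$s_j=(\|v_0\|-R)q^j\le q(\|v_0\|+R),\quad j=0,1,\dots$$

Step 2. Search. In each slice, take a maximal $\eta$-separated set, ordered as in (N3). For each of its points $u$, run the iteration of Lemma 3.1(iii) and query its output. For the first point, use $x^0=0$ and $d=5R$. For a later point, start from the output for an earlier point within $2\eta$, and use $d=3\eta$.

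**Lemma 3.2.** Algorithm 3.1 makes at most $C^n\Phi(\kappa,\rho)$ queries. If $x^*\in\Omega$ satisfies
$$V(x^*)\ge\rho\Gamma,\qquad\|x^*\|^2\le4\kappa\rho\Gamma,$$
then some queried point $x$ has $V(x)\ge V(x^*)/\rho$.

**Proof.** Note that $qt_1=(1+\varepsilon/3)^2(1-\varepsilon)\le1-\varepsilon/3$.

*Validity of the Starting Points.* Every slice lies within $4R$ of the segment $[0,g]$. For spheres, this is clear. For discs, the center is within $qR$ of $[0,qv_0]\subseteq[0,g]$. By Lemma 3.1(ii), $\|Ju\|\le\sqrt{2\Gamma}+4R\le5R$ on each slice, which justifies $d=5R$. The choice $d=3\eta$ is justified inductively by Lemma 3.1(iii) and the nonexpansiveness of $J$.

*Correctness.* Put $u^*=x^*+F(x^*)$ and $v=t_1u^*$. Then
$$\|v-v_0\|\le\tfrac32t_1\|x^*\|\le(2/\rho)\cdot2\sqrt{\kappa\rho\Gamma}=R.$$
We claim that the segment $[v,qv]$ passes within $\eta$ of a point chosen in Step 2.

Suppose that $\|v_0\|\le2R$, so that $\|v\|\le3R$. Either $\|v\|\le\eta$, or one of the radii lies in $[\|v\|,q\|v\|]$. Suppose instead that $\|v_0\|>2R$. The component $s$ of $v$ along $v_0$ is within $R$ of $\|v_0\|$, so some $s_j$ lies in $[s,qs]$. The component of $(s_j/s)v$ orthogonal to $v_0$ has norm at most $qR\le2R$, so this point lies in the $j$th disc. In both cases, the claim follows from (N1).

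By Lemma 3.1(iii), some queried point is therefore $Ju'$, where $\|u'-tu^*\|\le2\eta$ for some $t\in[t_1,qt_1]$. Since $1-t\ge\varepsilon/3$, Lemma 3.1(i) gives
$$V(Ju')\ge\frac{qV(x^*)}{\rho}-\frac{3\eta^2}{\varepsilon}=\frac{V(x^*)}{\rho}+\frac\varepsilon3\Big(\frac{V(x^*)}{\rho}-\Gamma\Big)\ge\frac{V(x^*)}{\rho}.$$

*Number of Queries.* Put $K=R/\eta=12\varepsilon^{-1}\sqrt{\kappa/\rho}\ge12$, and note that $\ln q\ge\varepsilon/4$.

In the first case, there are $O(\varepsilon^{-1}\ln K)$ spheres. Comparing volumes in a shell of width $\eta$ shows that a sphere of radius $\varrho\ge\eta$ carries at most $2n(3\varrho/\eta)^{n-1}$ chosen points. Summing the geometric series gives at most $1+8n(9K)^{n-1}/\varepsilon$ points in all. In the second case, $q^j\le4$, so there are at most $7/\varepsilon$ discs. By (N2), each carries at most $(5K)^{n-1}$ points.

The first point of a slice costs $O(\ln K)$ queries, and every other point costs three. Since $n\ge2$, we have $\ln^2K=O(K^{n-1})$. The total is thus at most an absolute constant times $n9^nK^{n-1}/\varepsilon$, and $K^{n-1}/\varepsilon=12^{n-1}\Phi(\kappa,\rho)$. □

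We can now determine the complexity of (3).

**Theorem 3.1.** Let $n\ge2$ and $1<\rho<\kappa=L/\mu$.

(i) For every $\Omega$, a deterministic method attains the ratio $\rho$ on $\mathcal M(\mu,L)$ with at most $C^n\Phi(\kappa,\rho)$ ordinary queries.

(ii) If $\kappa\ge100$ and $\Omega=R^n$, every randomized method attaining this ratio needs at least $c^n\Phi(\kappa,\rho)$ queries, even if VI queries are allowed. If $\rho\le\kappa/100$, it needs at least $2^{n-1}/3$.

**Proof.** (i) Take $L=1/2$, and let $x^*$ maximize $V$. For $t\in(0,1)$, strong monotonicity gives
$$G\ge V(tx^*)\ge tG+\mu t(1-t)\|x^*\|^2.$$
Dividing by $1-t$ and letting $t\to1$, we get $\|x^*\|^2\le G/\mu=2\kappa G$.

If $\Gamma_0=0$, then $G=0$. Otherwise, start with $\Gamma=\Gamma_0$. Go through the numbers $\rho_j=2^j\rho<\kappa$, $j\ge0$, in decreasing order. At stage $j$, run Algorithm 3.1 with $\rho_j$, and replace $\Gamma$ by the largest of $\Gamma$ and the observed values of $V$.

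We claim that $G\le2\rho_j\Gamma$ before stage $j$ and $G\le\rho_j\Gamma$ after it. The first inequality holds initially by Proposition 2.1, and later by the preceding stage. If $G\le\rho_j\Gamma$ already, there is nothing to prove. Otherwise, $V(x^*)>\rho_j\Gamma$ and $\|x^*\|^2\le4\kappa\rho_j\Gamma$, so Lemma 3.2 applies. This proves the claim. As $\Phi(\kappa,\rho_j)\le2^{-j/2}\Phi(\kappa,\rho)$, the total cost has the stated form.

(ii) Use the instances of Proposition 3.1. Let $x$ answer a VI query for $F_0$. For all but at most one $i$, we have $F_i(x)=F_0(x)$, and then $x$ is also the unique solution for $F_i$. Lemma 2.1 gives the bound $M/3$. If $\rho\le\kappa/100$, then $\kappa-6\ge96(\rho-1)$, so $M\ge2^{n-1}$. □

The same constructions give the cost of checking the accuracy of a given point when there is no strong monotonicity.

**Theorem 3.2.** Let $n\ge2$ and $0<\gamma_1<\gamma_2\le\min\{D\sqrt{L\gamma_1},\,LD^2/100\}$. Consider monotone $L$-Lipschitz mappings on closed convex sets $\Omega\subseteq B(0,D)$ containing $0$. Up to a factor $C^n$, the worst-case number of queries needed to distinguish $G\le\gamma_1$ from $G>\gamma_2$ is
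$$\big(D\sqrt{L\gamma_1}/\gamma_2\big)^{n-1}\,(1-\gamma_1/\gamma_2)^{-n}.\tag{9}$$
The upper bound is deterministic. The lower bound holds for randomized methods on $\Omega=B(0,D)$.

**Proof.** Put $\kappa=LD^2/\gamma_2\ge100$ and $\rho=\gamma_2/\gamma_1\le\kappa$. Then (9) equals $\Phi(\kappa,\rho)$.

For the upper bound, scale to $L=1/2$. If $\Gamma_0>\gamma_1$, then $G>\gamma_1$, and we are done. Otherwise, run Algorithm 3.1 with $\Gamma=\gamma_1$. A maximizer satisfies $\|x^*\|^2\le D^2=2\kappa\rho\Gamma$. If $G>\gamma_2$, Lemma 3.2 produces a point with $V>\gamma_1$. If $G\le\gamma_1$, no such point exists.

For the lower bound, replace $F_i$ in Proposition 3.1 by $x\mapsto(Ls/3)F_i(x/s)$, where $s^2=3\gamma_1/L$. These mappings are monotone and $L$-Lipschitz, and their objective functions are $\gamma_1V_i(x/s)$. Since $\|sx_i\|^2\le D^2$, Lemma 2.1 applies on the ball. □

**Remark 3.1.** The hard mappings arise within the hypotheses of Ref. 2. Take $A=2F_i$ and the solvable monotone bifunction $f(x,w)=\langle x+F_i(0),w-x\rangle$. The weak continuity assumptions made there are automatic in $R^n$. In the worst case, a factor-two solution of (3) therefore requires on the order of $\kappa^{(n-1)/2}$ exact VI solutions in a fixed dimension, where Lemma 3.1(ii) of Ref. 2 asserts that one gives the exact maximum.

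## 4. Dual Equilibrium Problem and Its Complexity

The search in Section 3 uses the fact that $F$ determines $V$ along with all the monotonicity relations. For a bifunction, the diagonal gradient $x\mapsto f'_w(x,x)$ determines the solutions of the EP, but it says much less about $f(\cdot,0)$. The following instances all have the same diagonal gradient.

**Proposition 4.1.** Let $1<\rho<\kappa$, $\Omega=R^n$, and
$$X=\frac{(\kappa-1)(\kappa-\rho)}{72(\rho-1)}\ge1.$$
There exist $f_0,\dots,f_M\in\mathcal B(1/\kappa,1)$, with $M\ge X^{n/2}$, that satisfy the hypotheses of Lemma 2.1. Each has the diagonal gradient $x\mapsto x-2e$, where $e$ is a fixed unit vector.

**Proof.** Put $m=\kappa-1$, and let $Z$ be the convex hull of $0$ and $B(me,m/2)$. This set lies in a circular cone of half-angle $\pi/6$, so $\langle u,u'\rangle\ge0$ for $u,u'\in Z$. The function
$$\lambda(u)=2\langle e,u\rangle-\|u\|^2/m=m-\|u-me\|^2/m$$
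is nonnegative on $Z$.

Set $R=\frac12\sqrt{m(\kappa-\rho)}<m/2$ and $r_0=\sqrt{2(\rho-1)}$, so that $R/(3r_0)=\sqrt X\ge1$. Let $\{u_i\}_{i=1}^M$ be a maximal $2r_0$-separated subset of $B(me,R-r_0)$. By (N2),
$$M\ge\big((R-r_0)/(2r_0)\big)^n\ge X^{n/2}.$$
On $B(me,R)$, we have $\lambda\ge m-(\kappa-\rho)/4>\rho-1=r_0^2/2$. Hence, for $r$ slightly greater than $r_0$, the balls $B(u_i,r)$ are disjoint, lie in $Z$, and satisfy $\lambda\ge r^2/2$. The functions
$$b_0=0,\qquad b_i(u)=\tfrac12\big(r-\|u-u_i\|\big)_+^2\quad(i\ge1)$$
therefore obey $0\le b_i\le\lambda$ on $Z$. Define
$$\chi_i(d)=\max_{u\in Z}\big[2\langle d-e,u\rangle-\|u\|^2+b_i(u)\big],\tag{10}$$
$$f_i(x,w)=\langle x-2e,w-x\rangle+\chi_i(x-w).$$

*Convexity and Monotonicity.* The function $\chi_i$ is convex, so $f_i(x,\cdot)$ is convex. The bracket in (10) vanishes at $u=0$ and is at most $2\langle d,u\rangle-(\kappa/m)\|u\|^2$. Thus $\chi_i\ge0=\chi_i(0)$, and $f_i(x,x)=0$. As $\|u\|^2+\|u'\|^2\ge\|u-u'\|^2$ on $Z$,
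$$\chi_i(d)+\chi_i(-d)\le\max_{v\in R^n}\big[2\langle d,v\rangle-(\kappa/m)\|v\|^2\big]=(1-1/\kappa)\|d\|^2.$$
Consequently, $f_i(x,w)+f_i(w,x)\le-\|x-w\|^2/\kappa$.

*Smoothness.* The function $\tau\mapsto\tau^2-(r-\tau)_+^2$ is convex and nondecreasing on $[0,\infty)$. Hence $\frac12\|u\|^2-b_i(u)$ is convex. So the maximizer $u(d)$ in (10) is unique, $\chi_i$ is continuously differentiable with $\nabla\chi_i(d)=2u(d)$, and increments satisfy $\|\Delta u\|^2\le2\langle\Delta u,\Delta d\rangle$. The last inequality is equivalent to $\|\Delta u-\Delta d\|\le\|\Delta d\|$. Therefore,
$$(f_i)'_x(x,w)=w+2e-2x+2u(x-w)$$
is $2$-Lipschitz in $x$. Thus $f_i\in\mathcal B(1/\kappa,1)$. Since $\nabla\chi_i(0)=0$, the diagonal gradient is $x-2e$.

*Values.* Completing the square gives
$$f_i(x,0)=1+\max_{u\in Z}\big[b_i(u)-\|x-e-u\|^2\big].$$
So $G=1$ for $i=0$, and $G=1+r^2/2>\rho$ for $i\ge1$.

*Indistinguishability.* Consider a query $(x,w)$, and put $d=x-w$ and $p=\pi_Z(d-e)$. For $u\in Z$,
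$$\|d-e-u\|^2\ge\|d-e-p\|^2+\|u-p\|^2.$$
For all but at most one $i\ge1$, we have $\|p-u_i\|\ge r$. For such $i$, we get $b_i(p)=0$ and $b_i(u)\le\frac12\|u-p\|^2$. So $p$ is the maximizer in (10) for both $i$ and $0$. Hence $\chi_i$ and $\chi_0$ have the same value and gradient at $d$, and the query receives the same answer. □

**Theorem 4.1.** Let $n\ge2$, $\kappa=L/\mu\ge2$, and $1<\rho<\kappa$.

(i) For every $\Omega$, a deterministic method attains the ratio $\rho$ on $\mathcal B(\mu,L)$ with at most $1+3^n\Psi(\kappa,\rho)$ queries.

(ii) For $\Omega=R^n$, every randomized method attaining this ratio needs at least $13^{-n}\Psi(\kappa,\rho)/3$ queries. If $\rho\le\kappa-288$, it needs at least $2^n/3$.

**Proof.** (i) One query gives $\Gamma_0$, and we may assume that $\Gamma_0>0$. Let $\bar x$ maximize the right side of (4) over $\Omega$. Put
$$R^2=(\kappa-\rho)\Gamma_0/\mu,\qquad\delta^2=(\rho-1)\Gamma_0/(2L).$$
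Query $(p,0)$ for each $p$ in a maximal $\delta$-separated subset of $\Omega\cap B(\bar x,R)$. By (N2) and the Cauchy–Schwarz inequality, there are at most $(1+2R/\delta)^n\le3^n\Psi(\kappa,\rho)$ such points. The quadratic
$$Q_p(x)=V(p)+\langle\nabla V(p),x-p\rangle-L\|x-p\|^2$$
satisfies $V(x)-2L\|x-p\|^2\le Q_p(x)\le V(x)$. Return the largest $\Gamma$ among $\Gamma_0$ and the numbers $\max_\Omega Q_p$. Clearly, $\Gamma\le G$.

If $G\le\rho\Gamma_0$, we are done. Otherwise, let $x^*$ maximize $V$. By Proposition 2.1 and the strong concavity of the right side of (4),
$$\rho\Gamma_0<V(x^*)\le\kappa\Gamma_0-\mu\|x^*-\bar x\|^2.$$
So $x^*\in B(\bar x,R)$, and some $p$ is within $\delta$ of $x^*$. Then
$$\Gamma\ge Q_p(x^*)\ge G-(\rho-1)\Gamma_0\ge G/\rho.$$

(ii) Since $\kappa\le2(\kappa-1)$, we have $\Psi\le(1+144X)^{n/2}$. If $X\ge1$, Proposition 4.1 and Lemma 2.1 give the lower bound
$$X^{n/2}/3\ge13^{-n}\Psi/3.$$
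If $X<1$, the claimed bound is less than one. At least one query is needed, because $G$ takes every positive value on the class. Finally, $\rho\le\kappa-288$ implies $X\ge4$. □

**Remark 4.1.** By Remark 2.1, Steps a–b attain the ratio $\kappa$. For each fixed $\theta\in(0,1)$ and $n$, the ratio $\theta\kappa$ costs on the order of $\kappa^{n/2}$ queries as $\kappa\to\infty$. This holds although every hard instance of Proposition 4.1 has the known solution $2e$. For mappings, the cost of the same ratio stays bounded in $\kappa$, by Theorem 3.1(i).

**Remark 4.2.** Let $\Omega$ be a whole infinite-dimensional Hilbert space. Embed the hard instances in an $n$-dimensional subspace. On its orthogonal complement, extend $F_i$ by the identity, or add $\langle x^\perp,w^\perp-x^\perp\rangle$ to $f_i$. This preserves the constants, the values $G$, and the hypotheses of Lemma 2.1. Since $n$ is arbitrary, no fixed finite number of queries attains a ratio $1<\rho\le\kappa/100$ for mappings, or $1<\rho\le\kappa-288$ for bifunctions.

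We have not determined the best bases in the factors $c^n$ and $C^n$. In particular, for mappings, the smallest ratio attainable with a dimension-free number of queries is located only between $\kappa/100$ and $\kappa$.
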